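# Calibrating the Kernel Maximum Mean Discrepancy by the normal distribution in finite samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The first two-sample test based on the Maximum Mean Discrepancy (MMD) compared a studentized statistic with a normal quantile. Under the null hypothesis the statistic is degenerate and its limit is not normal. This calibration was therefore replaced by resampling, spectral approximations and sample splitting. We ask whether that was necessary.

**Results:** We prove that a positive semidefinite quadratic form in random signs, centered and normalized by its own gradient, has an upper tail below the normal tail. The inequality has no prefactor and no remainder, and its scale is optimal. After a small change in the variance estimate, the normal quantile $z_\alpha$ thus gives an MMD test of level $\alpha$ for every kernel and every distribution, whenever the sample size $m$ satisfies $\sqrt m\,z_\alpha\ge C_*$. The constant $C_*$ is absolute, although we do not compute it. For small $\alpha$, every sample size is covered. We also show that the original test, at nominal level 5%, has worst-case asymptotic size 1.0% under a fourth-moment condition. Without that condition its size can reach 22%.

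**Conclusions:** One pass over the kernel matrix gives a distribution-free finite-sample test, valid arbitrarily far into the tail. In a high-dimensional regime it has the same power as a test that knows the null variance.

## 1 INTRODUCTION

### 1.1 Calibration in kernel two-sample testing

Borgwardt *et al.* (2006) introduced the MMD test to decide whether two collections of vectors, strings or graphs have the same distribution. Their procedure computes the row sums of a kernel matrix, forms an estimate and a standard error from them, and consults a normal table. It needs no permutations or eigenvalues, and it never stores the matrix.

They justified the threshold by the central limit theorem for U-statistics. Under the null hypothesis, however, the variance in that theorem is zero. The correct limit is a weighted sum of centered chi-square variables, with weights that depend on the kernel and the unknown distribution (Gretton *et al.*, 2012). Later tests estimate this limit, resample the data, or discard part of the kernel matrix to make the limit normal.

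These remedies are least satisfactory at very small levels, such as those needed when thousands of gene sets are screened. The usual Monte Carlo p-value needs about $1/\alpha$ permutations to reach $\alpha$. A limit theorem, on the other hand, says little about the far tail at a fixed sample size.

### 1.2 Normal thresholds for a non-normal statistic

A valid test only needs the null distribution to be dominated by the normal distribution. We show that this domination holds in finite samples. If $H$ is positive semidefinite and $\varepsilon$ is a vector of independent fair signs, then

$$
\Pr\left(\varepsilon^\top H\varepsilon-\operatorname{tr}H>\sqrt2\,t\,|H\varepsilon|\right)\le\bar\Phi(t)
\qquad\text{for all } t\ge C_*\frac{\max_iH_{ii}}{\|H\|_F},
$$

where $\bar\Phi$ is the standard normal tail. Nothing is assumed about the size, rank or nonnegative spectrum of $H$.

The corresponding statement for linear forms, which governs Student's test under symmetry, is false: the normal tail must be multiplied by about 3.18 (Bentkus and Dzindzalieva, 2015). For quadratic forms, curvature creates a margin that absorbs the error caused by discreteness.

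**Outline of this article** Section 2 states the inequality, derives the test, and gives the proof. Section 3 determines the size of the original test, studies power, and shows why the hypotheses are needed. Section 4 discusses what remains open.

## 2 STUDENTIZED MMD AND THE TWO-SAMPLE PROBLEM

Let $k$ be a measurable positive definite kernel on an arbitrary domain. Let $(x_1,\dots,x_m)$ and $(y_1,\dots,y_m)$ be independent i.i.d. samples from $p$ and $q$, with $m\ge2$. Put $z_i=(x_i,y_i)$, $\zeta_i=k(x_i,\cdot)-k(y_i,\cdot)$ and

$$
h(z_i,z_j)=\langle\zeta_i,\zeta_j\rangle=k(x_i,x_j)+k(y_i,y_j)-k(x_i,y_j)-k(x_j,y_i).
$$

**DEFINITION 2.1.** *Let $u_i=\sum_{j\ne i}h(z_i,z_j)$, let $\bar u$ be the mean of the $u_i$, and let $d=\max_i h(z_i,z_i)$. Define*

$$
T=\frac{\sum_i u_i}{\sqrt{4\sum_i(u_i-\bar u)^2}},\qquad
S=\frac{\sum_i u_i}{\sqrt{2\sum_i(u_i+d)^2}},
$$

*with $0/0=0$ and $\pm a/0=\pm\infty$ for $a>0$.*

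The numerator is $m(m-1)$ times the unbiased estimate of $\mathrm{MMD}^2$. The test of Borgwardt *et al.* (2006, Corollary 2.6) rejects when $T>z_\alpha$, where $\bar\Phi(z_\alpha)=\alpha$. Our test uses $S$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_3$ for the operator, Frobenius and Schatten-3 norms. For a symmetric matrix $M$, $M_-\succeq0$ is its negative part, $|M|=M+2M_-$, and $\operatorname{off}M$ is $M$ with its diagonal set to zero. The standard normal density is $\varphi$, and $Z$ has independent standard normal coordinates. The positive constants $c,C$ may change from line to line.

**THEOREM 2.2.** *There is an absolute constant $C_*$ with the following property. Let $H\neq0$ be a positive semidefinite $m\times m$ matrix, let $\varepsilon$ be uniform on $\{-1,1\}^m$, and put*

$$
Q=\varepsilon^\top H\varepsilon-\operatorname{tr}H,\qquad N=|H\varepsilon|,\qquad \iota=\max_iH_{ii}/\|H\|_F .
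$$

*Then, for every $t\ge C_*\iota$,*

$$
\Pr(Q>\sqrt2\,tN)\le\bar\Phi(t).\tag{1}
$$

The proof has three parts. For Gaussian vectors, (1) follows from an exact conditioning argument (Section 2.2). For signs and bounded $t$, we show that the skewness of $Q$ and the diagonal of $H$ together outweigh the lattice error (Section 2.4). For large $t$, we make the same comparison after an exponential change of measure (Section 2.5).

### 2.1 A one-pass MMD test

> **Algorithm 1** MMD test using normal domination
>
> **Input:** kernel $k$, level $\alpha<1/2$, two samples of size $m$
>
> **for** $i=1$ to $m$ **do** $u_i\leftarrow\sum_{j\ne i}h(z_i,z_j)$
>
> $d\leftarrow\max_i h(z_i,z_i)$
>
> **Output:** reject $p=q$ if $\sum_i u_i>z_\alpha\sqrt{2\sum_i(u_i+d)^2}$.

The algorithm uses $O(m^2)$ kernel evaluations and $O(m)$ memory, regardless of $\alpha$.

**COROLLARY 2.3.** *If $\sqrt m\,z_\alpha\ge C_*$, then Algorithm 1 has Type I error at most $\alpha$ for every kernel and every distribution. If $\alpha\le\bar\Phi(C_*)$, this holds for every sample size.*

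**Proof.** Let $H$ have off-diagonal entries $h(z_i,z_j)$ and diagonal entries $d$. It is a Gram matrix plus a nonnegative diagonal matrix, so it is positive semidefinite. If $H=0$, the test accepts. Otherwise $\iota\le m^{-1/2}$.

Swap $x_i$ and $y_i$ whenever an independent fair sign $\varepsilon_i$ is negative. Under $p=q$ this preserves the law of the data. It leaves $d$ unchanged and turns $S$ into $Q/(\sqrt2N)$. Now apply Theorem 2.2 conditionally on the original data. ∎

The proof uses only that the $\zeta_i$ are independent symmetric vectors in a Hilbert space. They need no moments and may have different laws. It therefore also covers paired measurements of different subjects on two platforms, under the null hypothesis that each pair is exchangeable.

### 2.2 Gaussian quadratic forms

For a nonzero square-summable sequence $\lambda_0,\lambda_1,\ldots\ge0$, put

$$
Q_\lambda=\sqrt2\lambda_0Z_0+\sum_{j\ge1}\lambda_j(Z_j^2-1),\qquad
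N_\lambda^2=\lambda_0^2+\sum_{j\ge1}\lambda_j^2Z_j^2 .
$$

**THEOREM 2.4.** *For every real $t$, $\Pr(Q_\lambda\ge\sqrt2\,tN_\lambda)\le\bar\Phi(t)$. The inequality is strict if $\lambda_j>0$ for some $j\ge1$.*

**Proof.** Define a flow $F_u$, $u\in\mathbb R$, by $Z_0\mapsto Z_0+\sqrt2\lambda_0u$ and $Z_j\mapsto e^{u\lambda_j}Z_j$ for $j\ge1$. Set

$$
V(u,Z)=uQ_\lambda+\lambda_0^2u^2+\tfrac12\sum_{j\ge1}\left(e^{2u\lambda_j}-1-2u\lambda_j\right)Z_j^2 .
$$

Almost surely this converges for all $u$, and $V(u+v,Z)=V(u,Z)+V(v,F_uZ)$. Changing variables in each coordinate gives

$$
\mathbf E\big[f(F_uZ)e^{-V(u,Z)}\big]=\mathbf Ef(Z)\qquad(f\ge0).\tag{2}
$$

For infinitely many coordinates we use Kakutani's theorem: a product of independent positive mean-one variables with an almost surely positive limit converges in $L^1$.

The function $V(\cdot,Z)$ is convex and tends to infinity as $u\to+\infty$. As $u\to-\infty$, its derivative tends to $-\infty$ if $\lambda_0>0$, and to $-\sum_{j\ge1}\lambda_j\in[-\infty,0)$ otherwise. Hence $I(Z)=\int e^{-V(u,Z)}du$ is finite.

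Apply (2) to $f(Z)e^{-V(-u,Z)}/I(Z)$ and integrate over $u$. Since $V(-u,F_uZ)=-V(u,Z)$ and $I(F_uZ)=e^{V(u,Z)}I(Z)$, we obtain

$$
\mathbf Ef(Z)=\mathbf E\int f(F_uZ)\frac{e^{-V(u,Z)}}{I(Z)}\,du.\tag{3}
$$

Let $\pi(Z)=I(Z)^{-1}\int_0^\infty e^{-V(u,Z)}du$. Then $u\mapsto\pi(F_uZ)$ is the survival function of the density in (3). It follows that $\pi(Z)$ is uniform on $(0,1)$.

The quantity $e^v-1-v-v^2/2$ has the sign of $v$. Thus $V(u,Z)\ge uQ_\lambda+u^2N_\lambda^2$ for $u>0$, and the reverse holds for $u<0$. Comparing the integrals over the two half-lines gives

$$
\pi(Z)\le\bar\Phi\big(Q_\lambda/(\sqrt2N_\lambda)\big),
$$

which proves the inequality.

If $\lambda_j>0$ for some $j\ge1$, the last comparison is strict along almost every orbit. Each orbit has a point where $\pi=\bar\Phi(t)$. By continuity, on an interval just after that point we have both $\pi<\bar\Phi(t)$ and $Q_\lambda<\sqrt2tN_\lambda$. By (3), this event has positive probability. ∎

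### 2.3 Quadratic forms in random signs

We use the following standard facts.

- **Moments.** For independent centered variables that are bounded by 2 or standard normal, a linear form has $L^p$ norm at most $C_p$ times the Euclidean norm of its coefficients. A centered quadratic form has $L^p$ norm at most $C_p$ times the Frobenius norm of its matrix (Rudelson and Vershynin, 2013).
- **Concentration.** A convex $\ell$-Lipschitz function $f$ of independent variables in $[-2,2]$ satisfies $\Pr(|f-\mathbf Ef|>u)\le Ce^{-cu^2/\ell^2}$. For standard normal variables, convexity is not needed (Talagrand, 1995; Ledoux, 2001).
- **Smoothing.** Let a signed measure of total mass one have a density bounded by $C$. Its distribution function differs from that of a probability measure by at most $C'\int_{-a}^a|\widehat\Delta(\xi)/\xi|\,d\xi+C'/a$, where $\widehat\Delta$ is the difference of their Fourier transforms (Feller, 1971, XVI.3).

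For symmetric $M$, let $L(M)=\sum_i(M^2)_{ii}^{3/2}$. Then $L^{1/3}$ is a norm, and $L(M)\le\operatorname{tr}|M|^3$ by Jensen's inequality.

Suppose that $M$ has zero diagonal. Then $|M|_{ii}=2(M_-)_{ii}$. Cauchy–Schwarz gives $(M^2)_{ii}^2\le|M|_{ii}(|M|^3)_{ii}$, so Hölder's inequality yields

$$
L(M)\le(8\operatorname{tr}M_-^3)^{1/4}(\operatorname{tr}|M|^3)^{3/4}.\tag{4}
$$

Such a form is affine in each coordinate, and signs share their first three moments with normal variables. Replacing coordinates one at a time, with a fourth-order Taylor remainder, gives

$$
\big|\mathbf Ee^{\mathrm i\varepsilon^\top M\varepsilon}-\mathbf Ee^{\mathrm iZ^\top MZ}\big|\le C\sum_i(M^2)_{ii}^2 .\tag{5}
$$

**LEMMA 2.5.** *Let $A$ run through a sequence of symmetric zero-diagonal matrices with $\|A\|_F=1$ and $\|A_-\|\to0$. Along a subsequence, $(\varepsilon^\top A\varepsilon,|A\varepsilon|)$ converges in law to some $(Q_\lambda,N_\lambda)$ with $\sum_{j\ge0}\lambda_j^2=1$ and $\lambda_1=\lim\|A\|$.*

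**Proof.** We have $(A^4)_{ii}\le(A^2)_{ii}\le|A|_{ii}\le2\|A_-\|$. Hence $\sum_i(A^2)_{ii}^2\to0$, and in particular $\sum_i(A^2)_{ii}(Z_i^2-1)\to0$ in probability. Applying (5) to linear combinations of $A$ and $\operatorname{off}A^2$ shows that $\varepsilon$ may be replaced by $Z$.

Order the eigenvalues $\mu_j$ by decreasing modulus, and pass to a subsequence with $\mu_j\to\lambda_j\ge0$ for each $j$. Let $r\to\infty$ so slowly that $\sum_{j\le r}(\mu_j-\lambda_j)^2\to0$. The remaining eigenvalues have modulus at most $r^{-1/2}$, and the sum of their squares tends to $\lambda_0^2:=1-\sum_{j\ge1}\lambda_j^2$. In the limit they contribute an independent $\mathcal N(0,2\lambda_0^2)$ variable to $\sum_j\mu_j(Z_j^2-1)$ and the constant $\lambda_0^2$ to $\sum_j\mu_j^2Z_j^2$. ∎

**LEMMA 2.6.** *Let the $\varepsilon_i$ be independent signs with $|\mathbf E\varepsilon_i|\le1/2$. Let $M\neq0$ be symmetric with zero diagonal, and let $\ell$ be a real affine function. If $|\xi|L(M)\le c\|M\|_F^2$, then*

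$$
\big|\mathbf Ee^{\mathrm i\xi(\varepsilon^\top M\varepsilon+\ell(\varepsilon))}\big|\le C\exp\big(-c\|M\|_F^2\min(\xi^2,\|M\|^{-2})\big).
$$

**Proof.** Scale so that $\|M\|_F=1$. We may assume that $\xi\ne0$ and that $\|M\|$ is small, since otherwise the bound is trivial. A random partition shows that the indices split into $I,J$ with $\|M_{IJ}\|_F^2\ge1/4$. Put $X=2M_{IJ}(\varepsilon_J-\varepsilon'_J)$, where $\varepsilon'$ is an independent copy of $\varepsilon$.

Apply Cauchy–Schwarz over $\varepsilon_I$, and use $|\mathbf Ee^{\mathrm iu\varepsilon_i}|^2\le1-\frac34\sin^2u$. The squared modulus in the lemma is then at most

$$
\mathbf E_X\prod_{i\in I}\big|\mathbf E_{\varepsilon_i}e^{\mathrm i\xi\varepsilon_iX_i}\big|
\le\mathbf E\exp\Big(-c\xi^2\sum_{i:\,|\xi X_i|\le1}X_i^2\Big).
$$

Let $Y$ be the distance from $X$ to the cube $\{v:\max_i|\xi v_i|\le1/2\}$. The last sum is at least $|X|^2-4Y^2$. Moreover $\mathbf E|X|^2\ge3/2$, and

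$$
\mathbf EY^2\le2|\xi|\sum_i\mathbf E|X_i|^3\le C|\xi|L(M)\le1/400 .
$$

Both $|X|$ and $Y$ are convex $2\|M\|$-Lipschitz functions of $\varepsilon_J-\varepsilon_J'$. By concentration, $|X|\ge1$ and $Y\le1/4$ except with probability $Ce^{-c/\|M\|^2}$. The bound follows. ∎

**LEMMA 2.7.** *Let $M$ be symmetric with zero diagonal and $\|M\|_F=1$, and put $\gamma=\operatorname{tr}|M|^3$. For fair signs, uniformly in $x$,*

$$
\Pr(\varepsilon^\top M\varepsilon>\sqrt2x)=\bar\Phi(x)+\tfrac{\sqrt2}3(\operatorname{tr}M^3)(x^2-1)\varphi(x)+O\big(L(M)+\gamma^{7/6}\big).
$$

**Proof.** We may assume that $\gamma$ is small. Note that $\|M\|\le\gamma^{1/3}$ and $\operatorname{tr}M^4\le\gamma^{4/3}$. For $|\xi|\le\gamma^{-1/24}$, apply (5) and expand the Gaussian characteristic function $\det(I-\sqrt2\,\mathrm i\xi M)^{-1/2}$. This gives

$$
\mathbf Ee^{\mathrm i\xi\varepsilon^\top M\varepsilon/\sqrt2}
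=e^{-\xi^2/2}\Big(1+\tfrac{\sqrt2}3(\mathrm i\xi)^3\operatorname{tr}M^3\Big)+O(\xi^4\gamma^{4/3}).
$$

For $\gamma^{-1/24}\le|\xi|\le a:=c/(L(M)+\gamma^2)$, the left side is $O(\exp(-c\gamma^{-1/12}))$ by Lemma 2.6. The main term on the right satisfies the same bound. Since $\log a=O(\log(1/\gamma))$, the smoothing inequality proves the lemma. ∎

### 2.4 Bounded thresholds

From here to the end of Section 2.5, we normalize $\|H\|_F=1$ and write

$$
\delta=\sum_iH_{ii}^2,\qquad R=N^2-1=\varepsilon^\top(\operatorname{off}H^2)\varepsilon .
$$

**PROPOSITION 2.8.** *For every $t_0$ there is a constant $C(t_0)$ such that (1) holds whenever $C(t_0)\iota\le t\le t_0$.*

**Proof.** Otherwise (1) fails along a sequence with $0<t\le t_0$ and $\iota/t\to0$. We pass to subsequences freely, and constants in this proof may depend on the sequence. Write $H=D+A$, where $D$ is the diagonal part. Then $\sigma=\|A\|_F=\sqrt{1-\delta}$ is positive. Put $\bar A=A/\sigma$ and $\theta=t/\sigma$.

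*Step 1: $\theta$ is bounded.* If $\theta\to\infty$, then $\sigma\to0$. Hence $N\ge\sqrt\delta-|A\varepsilon|\ge1/2$ with probability tending to one. Also $\Pr(Q>t/\sqrt2)\le4/\theta^2\to0$. So the left side of (1) tends to zero, a contradiction.

Since $A\succeq-D$, it follows that $\|\bar A_-\|\le\iota/\sigma=\theta\iota/t\to0$.

*Step 2: $\|\bar A\|\to0$.* Suppose instead that $\|\bar A\|$ has a positive limit. We have

$$
N^2=|A\varepsilon|^2+2\varepsilon^\top DA\varepsilon+\delta,\qquad
\mathbf E(\varepsilon^\top DA\varepsilon)^2\le2\iota^2\sigma^2=o(\sigma^4).
$$

Thus $N^2/\sigma^2\ge|\bar A\varepsilon|^2-o_P(1)$. Let $t\to t_\infty$. By Lemma 2.5 and the strict form of Theorem 2.4, the upper limit of the left side of (1) is less than $\bar\Phi(t_\infty)$. This is again a contradiction.

*Step 3: the margin exceeds the lattice error.* We now have $\gamma:=\operatorname{tr}|\bar A|^3\to0$. Define the margin $\Delta=\gamma+\theta\delta$, which is bounded.

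The Frobenius distance from $A$ to the positive semidefinite cone is $\|A_-\|_F$. It is at most $\|A-H\|_F=\sqrt\delta$. Hence $\|\bar A_-\|_F^2\le\min(1,\delta/\sigma^2)\le2\delta$, and

$$
\operatorname{tr}\bar A_-^3\le2(\iota/t)\theta\delta=o(\Delta).
$$

Together with (4), this gives

$$
\operatorname{tr}\bar A^3=\gamma+o(\Delta),\qquad L(\bar A)=o(\Delta).\tag{6}
$$

*Step 4: linearization.* Put $G=\operatorname{off}H^2=\operatorname{off}A^2+AD+DA$. Then

$$
\|G\|_F^2\le C(\gamma^{4/3}+\delta\gamma^{2/3}),\qquad
\|G\|_3\le2(\|A\|+\iota)\|A\|_3=o(\gamma^{1/3}).\tag{7}
$$

The moment bound with $p=24$ shows that $R^2\le\gamma^{-1/6}\|G\|_F^2$ outside an event of probability $O(\gamma^2)$. Outside that event, $\theta R^2\le C\gamma^{1/6}\Delta$.

Let $M=\bar A-\theta G/\sqrt2$. Since $N\ge1+R/2-R^2/2$, the event in (1) implies

$$
\varepsilon^\top M\varepsilon>\sqrt2\,(\theta-\theta R^2/2).
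$$

By (6) and (7),

$$
\|M\|_F\to1,\quad \operatorname{tr}M^3=\gamma+o(\Delta),\quad \operatorname{tr}|M|^3\sim\gamma,\quad L(M)=o(\Delta).
$$

Furthermore, $\operatorname{tr}(\bar AG)=\sigma^2\operatorname{tr}\bar A^3+2\sigma\operatorname{tr}(\bar AD\bar A)\ge\sigma^2\operatorname{tr}\bar A^3$. Therefore

$$
\|M\|_F^2\le1-\sqrt2\,\theta\sigma^2\gamma+o(\Delta),\qquad
\frac{\theta}{\|M\|_F}\ge\theta+\frac{t^2\gamma}{\sqrt2}-o(\Delta).
$$

Lemma 2.7, applied to $M/\|M\|_F$, yields

$$
\Pr(Q>\sqrt2tN)\le\bar\Phi(\theta)+\gamma\varphi(\theta)\Big[\tfrac{\sqrt2}3(\theta^2-1)-\tfrac{t^2}{\sqrt2}\Big]+o(\Delta).
$$

Recall that $\theta\ge t$. If $\theta-t$ has a positive limit, this already proves (1) eventually. Otherwise the bracket equals $-\sqrt2(t^2+2)/6+o(1)$. Since $\theta-t=\theta(1-\sigma)\ge\theta\delta/2$, the right side is at most $\bar\Phi(t)-c\Delta+o(\Delta)$. Both cases contradict the choice of the sequence. ∎

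### 2.5 Large thresholds

Let $b(a)=a-a^2$ for $0\le a\le1/2$, and $b(a)=1/4$ for $a\ge1/2$. For $s>0$, define

$$
K=sH,\qquad B=b(K),\qquad U_s=\varepsilon^\top B\varepsilon-\operatorname{tr}K,\qquad \mathbf E_sf=\mathbf E[e^{U_s}f(\varepsilon)].
$$

The measure $\mathbf E_s$ is not normalized. Its loss of mass will supply the margin, and is measured by

$$
\omega_3(s)=s^3\operatorname{tr}H^3,\qquad\omega_2(s)=s^2\delta,\qquad\omega(s)=\omega_2(s)+\omega_3(s).
$$

Since $0\le a-b(a)\le\min(a,a^2)$, we have

$$
K-K^2\preceq B\preceq K,\quad\|K-B\|_F^2\le\omega_3,\quad\|B\|\le\omega_3^{1/3},\quad\sum_iB_{ii}^2\le\omega_2 .\tag{8}
$$

For complex $z$ with $\operatorname{Re}z=1$, and $0\le b\le1/4$, set $c_z(b)=\sqrt{2b}\sqrt z/\sqrt{1-2zb}$, using principal roots. Let $w(z)=c_z(B)Z$. The number $1+c_z(b)^2=(1-2zb)^{-1}$ has positive real part. Gaussian integration in an eigenbasis of $B$ therefore gives

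$$
\mathbf E_Z\,e^{w(z)^\top\varepsilon-w(z)^\top w(z)/2}=\det(I-2zB)^{1/2}e^{z\varepsilon^\top B\varepsilon}.
$$

Put $r(v)=e^{-v^2/2}\cosh v$ and $\Gamma(z)=e^{-z\operatorname{tr}K}\det(I-2zB)^{-1/2}$. Averaging over $\varepsilon$ gives

$$
\Lambda(z):=\mathbf Ee^{zU_s}=\Gamma(z)\,\mathbf E\prod_ir(w_i(z)).\tag{9}
$$

The real vector $w=w(1)$ has a covariance $\Sigma$ satisfying $2B\preceq\Sigma\preceq4B\preceq I$. Let $\mathbf E^w$ denote expectation over independent signs with means $\tanh w_i$. The same identity gives

$$
\mathbf E_sf=\Gamma(1)\,\mathbf E\Big[\prod_ir(w_i)\;\mathbf E^wf\Big],\qquad 0<r(w_i)\le1.\tag{10}
$$

**LEMMA 2.9.** *For every $s>0$ and $p\ge2$, we have $\Gamma(1)\le1$ and*

$$
\mathbf E_s1\le e^{-c\min(\omega,\omega^{1/3})},\qquad
\mathbf E_s|s^2R|^p\le C_p\,\omega_3^{2p/3}(1+\omega_3)^{-p}.
$$

**Proof.** We have $-\log\Gamma(1)=\operatorname{tr}\chi(K)$, where $\chi(a)=a+\frac12\log(1-2b(a))$. The derivative of $\chi$ is at least $2a^2$ on $[0,1/2]$ and equals 1 afterwards. Thus $\chi(a)\ge c\min(a,a^3)$. Separating the eigenvalues below and above 1 gives

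$$
\Gamma(1)\le e^{-c\min(\omega_3,\omega_3^{1/3})}.\tag{11}
$$

For some $c_0\in(0,1/2]$ and all real $v$, we have $\log r(v)\le-c_0\min(v^2,v^4)$. Also $\min(v^2,v^4)\ge B_{ii}v^2-B_{ii}^2/4$. Writing $D_B$ for the diagonal part of $B$, we get

$$
\mathbf E\prod_ir(w_i)\le e^{c_0\sum_iB_{ii}^2/4}\det(I+2c_0\Sigma^{1/2}D_B\Sigma^{1/2})^{-1/2}\le e^{-3c_0\sum_iB_{ii}^2/4}.
$$

The last step uses $\log(1+u)\ge u/2$ on $[0,1]$ and $\Sigma_{ii}\ge2B_{ii}$. By (8), $\omega_2\le2\sum_iB_{ii}^2+2\omega_3$. So either $\omega_3\ge\omega/6$ or $\sum_iB_{ii}^2\ge\omega/4$. This proves the bound on $\mathbf E_s1$.

For the moment bound, write $s^2R=\varepsilon^\top J\varepsilon$, where $J=\operatorname{off}K^2$ and $\|J\|_F\le\omega_3^{2/3}$. Draw $w$, and then draw signs with means $\tanh w_i$. Write $\varepsilon=w+e+\eta$, where $e=\tanh w-w$. Given $w$, the $\eta_i$ are independent, centered and bounded by 2. We have

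$$
\varepsilon^\top J\varepsilon=w^\top Jw+2e^\top Jw+e^\top Je+2\eta^\top J(w+e)+\eta^\top J\eta .
$$

The mean of the first term has modulus at most $4\operatorname{tr}K^3+4\sum_i(K^2)_{ii}K_{ii}\le8\omega_3$. Its centered part, as well as $|Jw|$ and $\eta^\top J\eta$, has $L^p$ norm at most $C_p\|J\|_F$.

Since $|e|^2\le\sum_iw_i^6$ and $\sum_iB_{ii}^3\le\omega_3$, the $L^p$ norm of $|e|$ is at most $C_p\omega_3^{1/2}$. Hölder's inequality and the conditional moment bound for linear forms handle the other three terms. The whole expression thus has $L^p$ norm at most $C_p\omega_3^{2/3}(1+\omega_3)$.

By (10), $\mathbf E_s|s^2R|^p\le C_p\Gamma(1)\omega_3^{2p/3}(1+\omega_3)^p$. Now apply (11). ∎

The next lemma shows that this loss of mass carries over to the tail probability.

**LEMMA 2.10.** *Let $t$ exceed a sufficiently large absolute constant, and take $s=t/\sqrt2$. Suppose that $\omega=\omega(s)\le t^{1/10}$, and put $\rho=\omega/t$. Then*

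$$
\Pr(U_s>t^2/2-\rho)\le\bar\Phi(t)\,(\mathbf E_s1+C\rho).
$$

**Proof.** Note that $0<\rho\le t^{-9/10}$. Let $U^0\sim\mathcal N(-t^2/2,t^2)$, with transform $\Lambda_0(z)=e^{t^2z(z-1)/2}$. For $z=1+\mathrm i\tau$ we have $|\Lambda_0(z)|=e^{-t^2\tau^2/2}$. We first prove

$$
\int_{-1/\rho}^{1/\rho}|\Lambda(1+\mathrm i\tau)-\Lambda(1)\Lambda_0(1+\mathrm i\tau)|\,d\tau\le C\rho/t.\tag{12}
$$

*Low frequencies.* Let $0<|\tau|\le\tau_1:=\rho^{-1/20}/t$, and put $\kappa=|\tau|(1+|\tau|)^3$. Then

$$
\kappa(\omega+\omega^{1/3})\le Ct^{-3/5}\rho^{2/15},\tag{13}
$$

which is small. Since $\operatorname{tr}K^2=t^2/2$, the derivative of $\log(\Gamma/\Lambda_0)$ is a sum over the eigenvalues $a$ of $K$ of

$$
-a+\frac{b}{1-2zb}-(2z-1)a^2=(b-a+a^2)+2z(b^2-a^2)+\frac{4z^2b^3}{1-2zb},
$$

where $b=b(a)$. Each summand is $O(|z|^2a^3)$. Hence

$$
\Gamma(z)=\Gamma(1)\Lambda_0(z)\big(1+O(\kappa\omega_3)\big).\tag{14}
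$$

Next we treat the product in (9). On $\operatorname{Re}z=1$ we have $|\partial_zc_z(b)|\le2\sqrt b$. Thus $w(z)=w+\tau w'$, where $w'=g(B)Z$ for a complex function $g$ with $|g(b)|\le2\sqrt b$.

The bounds $|r'(v)|\le C|v|^3$ for $|v|\le1$ and $|r'(v)|\le Ce^{(\operatorname{Im}v)^2}$ for all $v$ imply the following. For real $a$, complex $a'$ and $v=|a|+|a'|$,

$$
1+|r(a+a')-r(a)|\le\exp\big(C|a'|\min(v,v^3)\big).
$$

Put $v_i=|w_i|+|w_i'|$ and $\Psi^2=\sum_i\min(v_i^2,v_i^4)$. Expanding the product and using $|r(w_i)|\le1$ gives

$$
\Big|\prod_ir(w_i(z))-\prod_ir(w_i)\Big|\le e^{C\kappa\Psi^2}-1\le C\kappa\Psi^2e^{C\kappa\Psi^2}.
$$

The function $\Psi$ is $C\|B\|^{1/2}$-Lipschitz in $Z$, and $\|\Psi^2\|_{L^2}\le C\sum_iB_{ii}^2\le C\omega_2$. Gaussian concentration, (8) and (13) bound $\mathbf Ee^{2C\kappa\Psi^2}$ by a constant. By Cauchy–Schwarz, the expected difference of the products is $O(\kappa\omega_2)$.

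With (9) and (14), the integrand in (12) is therefore at most $C\kappa\omega e^{-t^2\tau^2/2}$. Its integral is at most $C\omega/t^2=C\rho/t$.

*High frequencies.* Let $\tau_1\le|\tau|\le1/\rho$. By (10),

$$
|\Lambda(1+\mathrm i\tau)|\le\mathbf E\big|\mathbf E^we^{\mathrm i\tau U_s}\big| .
$$

Let $M$ be the restriction of $\operatorname{off}B$ to the indices with $|w_i|\le1/2$. By (8), $\|\operatorname{off}B\|_F^2\ge t^2/3$. Deleting one index reduces this by at most $2\|B\|^2\le1/8$.

At most $16\sum_iw_i^4$ indices are deleted, and this quantity has $L^4$ norm $O(\omega)$. Hence $\|M\|_F^2\ge t^2/4$ except with probability $O(\rho^4)$.

We also have $\|M\|\le2\omega^{1/3}$ and $|\tau|L(M)\le\omega/\rho=t$. Condition on $w$ and on the deleted signs. Outside the exceptional event, Lemma 2.6 applies and gives the bound $C\exp(-c\rho^{-1/10})$. The same bound holds for $|\Lambda_0|$. These frequencies thus contribute $O(\rho^3)=O(\rho/t)$, proving (12).

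*Inversion.* Let $f(u)=e^{-u}\mathbf 1_{u>0}$. There is a continuous integrable function $F\ge f$ with $\int(F-f)\le C\rho$ whose Fourier transform vanishes outside $[-1/\rho,1/\rho]$ (Graham and Vaaler, 1981; Vaaler, 1985). This transform is bounded by $C$.

Set $a=t^2/2-\rho$. Fourier inversion and (12) give

$$
\Pr(U_s>a)\le e^{-a}\,\mathbf E_sF(U_s-a)\le e^{-a}\Big(\Lambda(1)\,\mathbf E\big[e^{U^0}F(U^0-a)\big]+C\rho/t\Big).
$$

The law of $U^0$, weighted by $e^{U^0}$, has density at most $1/t$. Replacing $F$ by $f$ therefore gives

$$
\Pr(U_s>a)\le\Lambda(1)\bar\Phi(t-\rho/t)+Ce^{-a}\rho/t .
$$

Finally, $\bar\Phi(t-\rho/t)\le(1+C\rho)\bar\Phi(t)$, $e^{-a}\le Ct\bar\Phi(t)$, and $\Lambda(1)=\mathbf E_s1\le1$. ∎

**PROPOSITION 2.11.** *There is an absolute constant $t_0$ such that (1) holds for every $H$ and every $t\ge t_0$.*

**Proof.** Let $\mathcal E=\{Q>\sqrt2tN\}$, on which $N>0$. Put $s_0=t/\sqrt2$, $s_j=s_0e^{j/t}$ for $j\in\mathbb Z$, and $\omega=\omega(s_0)$. By (8), on $\mathcal E$ we have

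$$
U_s\ge sQ-s^2N^2>t^2/2-(sN-s_0)^2 .\tag{15}
$$

Partition $\mathcal E$ into the events $\mathcal E_j=\mathcal E\cap\{e^{-1/t}<s_jN/s_0\le1\}$. On $\mathcal E_j$, (15) gives $U_{s_j}>t^2/2-1/2$. Hence

$$
\Pr(\mathcal A)\le Ct\,\bar\Phi(t)\,\mathbf E_{s_j}\mathbf 1_{\mathcal A}\qquad\text{for every }\mathcal A\subseteq\mathcal E_j.\tag{16}
$$

If $j\le-t$, then $s_j^2R\ge ct^2$ on $\mathcal E_j$. The numbers $\omega_3(s_j)$ form a geometric sequence with ratio $e^{3/t}$. Lemma 2.9 with $p=3$ gives

$$
\sum_{j\le-t}\Pr(\mathcal E_j)\le Ct^{-5}\bar\Phi(t)\sum_{j\le0}\frac{\omega_3(s_j)^2}{(1+\omega_3(s_j))^3}\le Ct^{-4}\min(1,\omega)\,\bar\Phi(t).\tag{17}
$$

*Case $\omega>t^{1/10}$.* For $j>-t$ we have $\omega(s_j)\ge\omega e^{2j/t-1}$. By (16) and the mass bound in Lemma 2.9, these indices contribute at most $Ct^2\exp(-ct^{1/30})\bar\Phi(t)$. Together with (17), this proves (1) for large $t$.

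*Case $\omega\le t^{1/10}$.* Put $\rho=\omega/t$ and $\gamma=\operatorname{tr}H^3$, so that $\gamma\le C\rho/t^2$. Lemma 2.9 with $p=12$ gives $\mathbf E_sR^{12}\le C\gamma^7/s^3$. By (16),

$$
\sum_{j>-t}\Pr\big(\mathcal E_j\cap\{s_0^2R^2>\rho\}\big)\le Ct\,\bar\Phi(t)\frac{t^{12}\gamma^7}{\rho^6}\sum_{j>-t}s_j^{-3}\le C\rho\,\bar\Phi(t).
$$

On $\mathcal E\cap\{s_0^2R^2\le\rho\}$, (15) and $|N-1|\le|R|$ give $U_{s_0}>t^2/2-\rho$. Combining this with (17) and Lemmas 2.9 and 2.10, we obtain

$$
\frac{\Pr(\mathcal E)}{\bar\Phi(t)}\le e^{-c\min(\omega,\omega^{1/3})}+C\rho+Ct^{-4}\min(1,\omega)\le1-\big(c'-Ct^{-9/10}\big)\min(1,\omega).
$$

This is at most 1 once $t$ exceeds an absolute constant. ∎

Propositions 2.8 and 2.11 together prove Theorem 2.2.

### 2.6 Related methods

The distribution-free MMD thresholds of Gretton *et al.* (2012) hold in finite samples, but depend on a bound for the kernel and ignore its variance. Other calibrations approximate the null law through estimated eigenvalues (Gretton *et al.*, 2009), a dominating chi-square limit (Shen *et al.*, 2022), a high-dimensional normal limit (Gao and Shao, 2023), or Gaussian chaos (Cai and Hu, 2026). Their level guarantees are asymptotic or carry an approximation error.

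A normal limit can also be obtained by changing the numerator. Examples are block statistics (Zaremba *et al.*, 2013), cross statistics (Shekhar *et al.*, 2022; Kim and Ramdas, 2024), and martingale weights (Chatterjee and Ramdas, 2025). We keep the full U-statistic. Ratios similar to $T$ serve as criteria for kernel selection (Liu *et al.*, 2020). That the jackknife overestimates a degenerate second-order variance by a factor of about two in expectation goes back to Efron and Stein (1981).

The closest finite-sample results concern tests under symmetry. Efron (1969) studied Student's statistic, and Bentkus and Dzindzalieva (2015) found the optimal prefactor for its normal comparison. Pinelis (1994) compared Hotelling's statistic with a chi-square tail, with prefactor $2e^3/9$. Theorem 2.2 has prefactor one and does not involve the dimension.

Convexity alone gives weaker statements. Gaussian isoperimetry, together with the median–mean inequality of Kwapień (1994), yields Theorem 2.4 for $t>0$ with 2 in place of $\sqrt2$. For signs, Talagrand's inequality yields a bound of the form $Ce^{-ct^2}$.

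Several tools in the proof are classical. Conditioning on an orbit follows Fisher (1934). Inequality (5) is Lindeberg replacement, used for multilinear forms by Rotar (1979). The symmetrization in Lemma 2.6 follows Götze (1979). The Gaussian linearization behind (9) and (10) is the Hubbard–Stratonovich transform, used in related ways by Hsu *et al.* (2012) and Bauerschmidt and Bodineau (2019). Tilting and slicing by the denominator are standard for self-normalized sums (de la Peña *et al.*, 2009).

## 3 APPLICATIONS

In this section the kernel and the distributions may vary with $m$. Each kernel is bounded and has a separable feature space, but the bound need not be uniform. We fix $\alpha<1/2$ and write $v^2=\mathbf Eh(z_1,z_2)^2>0$. The moment condition we use is

$$
\mathbf Eh(z_1,z_2)^4=o(mv^4).\tag{18}
$$

It holds automatically when the kernel and distributions are fixed.

### 3.1 The size of the original test

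**Scenario** At nominal level 5%, Borgwardt *et al.* (2006, Figure 2) observed 112 false rejections in 8991 trials, or 1.2%. Their bandwidth depended on the data, but the following result for prespecified kernels suggests why the rate was so low.

**THEOREM 3.1.** *Under $p=q$ and (18),*

$$
\limsup_{m\to\infty}\Pr(T>z_\alpha)\le\bar\Phi(\sqrt2z_\alpha).
$$

*The bound is attained. For $\alpha=0.05$ it is approximately $0.0100$.*

**Proof.** Scale so that $v=1$, and let $A$ be the off-diagonal part of $(h(z_i,z_j))_{ij}$. By (18) and the variance bound for U-statistics, $\|A\|_F/m\to1$ in probability. We show that $\|A_-\|=o_P(m)$.

Let $(\lambda_j,e_j)$ be the eigenpairs of the integral operator of $h$, and put $g(z)=\mathbf E_{z'}h(z,z')^2=\sum_j\lambda_j^2e_j(z)^2$. By (18), $\mathbf Eg^2=o(m)$. Fix $\eta>0$ and split $h=h_1+h_2$, where $h_1$ contains the eigenvalues above $\eta$. Split $A=A_1+A_2$ accordingly.

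The kernel $h_1$ is positive semidefinite, with $h_1(z,z)\le g(z)/\eta$. Thus the smallest eigenvalue of $A_1$ is at least $-\max_ig(z_i)/\eta=-o_P(m)$. Also $\mathbf Eh_1(z,z')^4\le(\mathbf Eg^2)^2/\eta^4=o(m^2)$. Sorting closed walks of length four by their repeated indices gives

$$
\mathbf E\operatorname{tr}A_2^4\le m^4\eta^2+2m^3\mathbf Eg^2+m^2\mathbf Eh_2(z,z')^4=m^4(\eta^2+o(1)).
$$

Since $\eta$ is arbitrary, $\|A_-\|=o_P(m)$.

After the random swaps of Corollary 2.3,

$$
T=\frac{\varepsilon^\top A\varepsilon}{2\sqrt{|A\varepsilon|^2-(\varepsilon^\top A\varepsilon)^2/m}} .
$$

Along any deterministic sequence with $\|A_-\|/\|A\|_F\to0$, Lemma 2.5 and Theorem 2.4 bound the upper limit of the conditional rejection probability by $\bar\Phi(\sqrt2z_\alpha)$. This ratio tends to zero in probability, so the unconditional bound follows. Attainment is shown after Proposition 3.2. ∎

The original test is thus asymptotically valid under (18), and it remains valid when its variance estimate is halved.

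### 3.2 Power

**Scenario** We check that the finite-sample guarantee preserves the usual detection rate, and that it costs no power in a high-dimensional regime. Put $\mu=\mathbf E\zeta_1$, so that $|\mu|=\mathrm{MMD}$, and let $\mathcal C=\mathbf E[\zeta_1\otimes\zeta_1]$.

**PROPOSITION 3.2.**

*(a) If $k(x,x)\le\bar k$ for all $x$, then Algorithm 1 has power at least $1-\beta$ whenever*

$$
\mathrm{MMD}>2(1+3z_\alpha+\beta^{-1/2})\sqrt{\bar k/m}.
$$

*(b) Suppose that (18) holds, $\|\mathcal C\|/v\to0$, and $m\,\mathrm{MMD}^2/v\to\Delta<\infty$. Then $\sqrt2T$ converges in law to $\mathcal N(\Delta/\sqrt2,1)$. If also $d=o_P(\sqrt m\,v)$, then $S$ has the same limit.*

**Proof.** (a) Put $f=|\sum_i\zeta_i|^2$. Then $\sum_iu_i\ge f-md$ and $|u_i+d|\le\sqrt{df}+d$. Hence the test rejects when $\sqrt f>(1+3z_\alpha)\sqrt{md}$. Now use $d\le4\bar k$, the bound $\mathbf E|m^{-1}\sum_i\zeta_i-\mu|^2\le4\bar k/m$, and Chebyshev's inequality.

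(b) Scale so that $v=1$. Then $\operatorname{tr}\mathcal C^2=1$ and $\langle\mu,\mathcal C\mu\rangle=o(1/m)$, so

$$
\sum_iu_i=m(m-1)|\mu|^2+\sum_{i\ne j}\langle\zeta_i-\mu,\zeta_j-\mu\rangle+o_P(m).
$$

By Hall (1984, Theorem 1), a degenerate U-statistic whose kernel has variance tending to one is asymptotically normal if the kernel's fourth moment is $o(m)$ and the trace of the fourth power of its operator tends to zero. These conditions follow from (18) and $\operatorname{tr}\mathcal C^4\le\|\mathcal C\|^2$. Thus $\sum_iu_i/(\sqrt2m)$ has the stated limit.

It remains to show that $\sum_iu_i^2/m^2\to1$ in probability. Let $\tilde h_{ij}=\langle\zeta_i,\zeta_j-\mu\rangle$. Replacing $u_i$ by $\sum_{j\ne i}\tilde h_{ij}$ changes the vector $u$ by $o_P(m)$. By (18), $m^{-2}\sum_{i\neq j}\tilde h_{ij}^2\to1$ in probability.

Consider the sum of $\tilde h_{ij}\tilde h_{il}$ over distinct $i,j,l$. Its terms are centered. Two terms are uncorrelated unless they have the same pair $\{j,l\}$ or the same three indices. Its variance is therefore $O(m^4\|\mathcal C\|^2+m^3\mathbf Eh^4)=o(m^4)$, as required.

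Finally, subtracting $\bar u$ changes $u$ by $O_P(\sqrt m)$, and adding $d$ changes it by $d\sqrt m$. ∎

For an example, take the linear kernel and $p=q$ uniform on $\{-1,1\}^n$, with $n\to\infty$ and $n=o(m)$. Then $\mathcal C=2I$, $v^2=4n$, $\mathbf Eh^4=O(n^2)$ and $d\le4n$. Part (b) applies with $\Delta=0$. This shows that the bounds in Theorem 2.2, Corollary 2.3 and Theorem 3.1 are all attained in the limit. In particular, $\sqrt2$ in (1) cannot be reduced.

Under the conditions of (b), Algorithm 1 has limiting power $\bar\Phi(z_\alpha-\Delta/\sqrt2)$. This equals the power of the full U-statistic with known variance. Cross statistics lose a factor $\sqrt2$ in this shift (Kim and Ramdas, 2024).

### 3.3 Why the hypotheses are needed

**The original variance estimate is not distribution-free.** Take a domain of $n=2m^3$ points, with labels $\ell(x)=\pm1$ in equal proportions. Let $p=q$ be uniform, and let

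$$
k(x,x')=\mathbf 1_{x=x'}-\ell(x)\ell(x')/(2n).
$$

This kernel is strictly positive definite. With probability tending to one, all observations are distinct. Then $h(z_i,z_j)=-\xi_i\xi_j/(2n)$ for $i\ne j$, where $\xi_i=\ell(x_i)-\ell(y_i)$.

By the central limit theorem, $T$ converges in law to $(1-Z_1^2)/(2|Z_1|)$. The rejection probability tends to $\Pr(|Z_1|<\sqrt{z_\alpha^2+1}-z_\alpha)$, which is about $0.22$ for $\alpha=0.05$. Algorithm 1 has level $\alpha$ here as soon as $\sqrt m\,z_\alpha\ge C_*$.

**The range of thresholds is optimal up to a constant.** Take $H=I-\mathbf 1\mathbf 1^\top/m$. Then $\iota\sim m^{-1/2}$, $Q$ converges in law to $1-Z_1^2$, and $N/\sqrt m\to1$ in probability. At $t=\iota/4$, the left side of (1) tends to $\Pr(Z_1^2<1-\sqrt2/4)>1/2$, so (1) fails.

## 4 DISCUSSION AND CONCLUSIONS

The normal threshold proposed in 2006 can be justified, although not by asymptotic normality. With the variance estimate of Algorithm 1, it has a finite-sample guarantee that depends on neither the kernel nor the distribution. The condition $\sqrt m\,z_\alpha\ge C_*$ becomes easier to satisfy as $\alpha$ decreases. A Bonferroni correction over any number of prespecified gene sets or kernels therefore preserves the guarantee.

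The result has three limitations. First, the proof of Proposition 2.8 uses compactness and gives no numerical value for $C_*$. The theorem therefore does not certify a particular pair such as $m=25$ and $\alpha=0.05$. When explicit constants are required, (8) and Lemma 2.9 give $\mathbf Ee^{sQ-s^2N^2}\le1$ for every $s>0$. Markov's inequality then provides a more conservative test, in which $s$ may depend on $\|H\|_F$.

Second, the shift by $d$ makes Algorithm 1 conservative when $d$ is comparable to or larger than $\sqrt m\,v$. In that regime, rejecting when $\sqrt2T>z_\alpha$ retains the power in Proposition 3.2(b), but has only the asymptotic guarantee of Theorem 3.1.

Third, Theorem 2.4 shows that both tests are conservative when a few eigenvalues dominate. Of these limitations, the first matters most in practice, and determining the best value of $C_*$ is the main open problem.
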